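# Tight Exponents for Decoupled Computation and Communication Co-Design under Age Costs of Bounded Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the co-design problem of Tripathi, Ballotta, Carlone and Modiano, each agent fixes a processing time, which sets its update length and its Age of Information cost. All updates share one non-preemptive channel. Their method posts a price for channel time and lets each agent choose alone. We determine the worst-case loss of such decoupling when the resulting updates are scheduled optimally. Suppose that updates last at most $R$ slots, and that multiplying the age by $a\ge1$ multiplies the cost by at most $a^d$, for a fixed $d>0$. Let $\theta=d^2/(d+1)$. The best single price loses a factor $\Theta(R^\theta)$. The best common tariff on update length, however nonlinear, loses $R^{\min\{\theta,d/2\}}$, up to a polylogarithmic factor. For concave costs both exponents equal $1/2$. If the agents instead know the optimal cost and receive $b$ broadcast bits, the best protocol loses $R^{\theta/(b+1)}$, up to factors polynomial in $b+1$. The protocol that attains this exponent charges agents for their sensitivity to delay as well as for their transmissions.

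**Index Terms:** Age of Information; co-design; Lagrangian relaxation; pricing; coordination complexity.

## I. Introduction

A robot or sensor that reports to a base station has to decide how much work to do before it reports. This decision changes the accuracy of an update, its age on arrival, and the time for which it holds the channel. In a large network, it is attractive to leave the decision to each agent, guided by a small amount of shared information.

Tripathi, Ballotta, Carlone and Modiano [1] proposed such a method. They relax the channel constraint with one Lagrange multiplier, which acts as a price per slot. Every agent then selects its processing time by solving a single-agent problem. This replaces a search over a product space by separate searches, and it performs well in their simulations.

A price per slot misses one interaction. While a long update is in flight, no other agent can be refreshed. The damage depends on the length chosen by the sender, and also on how quickly the costs chosen by the others grow with age. In this paper we ask how much this omission can cost, and how much a better decoupled method can recover.

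**Related Work.** Index policies for functions of the Age of Information (AoI) were developed in [2], and Lagrangian methods were used to select feature lengths in [3]. Zhao, Tripathi and Kadota [4] point out that [1] has no performance guarantee. They prove constant-factor guarantees for linear costs when lengths are given and updates may be interleaved. Mukherjee, Kuri and Singh [5] observe that the single-agent problem of [1] ignores the duration of other transmissions, and propose a heuristic for given lengths.

The closest analytical work is by Kenyon and Schabanel [6], on data broadcast with linear costs and given lengths. They showed that the classical relaxation fails for unequal lengths, and obtained a constant-factor approximation by accounting for long messages. Our Lemma 1 adapts their idea to nonlinear costs. Our main results concern the choice of lengths and costs, which [4]–[6] do not consider.

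The broadcast model is that of Cummings et al. [7], who bound the bits needed to coordinate matchings and separable convex programs. The idea that an externality depends on the choices of both parties goes back to Coase [8]. A worst-case study of taxes, in a different model, appears in [9]. Our messages use the lattice-path approximation of Lipschitz functions due to Kolmogorov and Tikhomirov [10].

**Contributions.** We consider costs of growth order at most $d$ and update lengths of at most $R$ slots. For three forms of decoupling, we find the exact exponent of $R$ in the worst-case ratio to the optimal co-design.

| Agents are given | Exponent | $d=1$ | $d=2$ | Tight up to |
|---|---|---|---|---|
| One price, as in [1] | $\theta=\frac{d^2}{d+1}$ | $\frac12$ | $\frac43$ | a constant |
| Any common tariff on length | $\min\{\theta,\frac d2\}$ | $\frac12$ | $1$ | $\mathrm{polylog}(R)$ |
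| The optimal cost and $b$ bits | $\frac{\theta}{b+1}$ | $\frac1{2(b+1)}$ | $\frac4{3(b+1)}$ | $\mathrm{poly}(b+1)$ |

First, nonlinear tariffs improve on the exponent of a single price exactly when $d>1$ (Section IV). For weighted AoI they do not improve it at all. Second, we give a broadcast protocol and a lower bound with the same exponent, valid for every protocol, including randomized ones (Section V). Once the optimal cost is known, one bit already achieves a smaller exponent than any tariff. Finally, we apply the results to the two cost models of [1] (Section VI).

## II. Problem Formulation

We use the model of [1] with constant waiting times. There are $N$ agents. Agent $i$ fixes a processing time $\tau$ from a finite set $\mathcal T_i$, and we call each such option a *mode*. Its updates then occupy the channel for $r_i(\tau)\in\{1,\dots,R\}$ consecutive slots, where $R\ge2$ and $r_i$ is monotone. The channel carries one update at a time and may idle.

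The age of agent $i$ starts at $\Delta_i(\tau)=\tau+r_i(\tau)+\delta_i$, where $\delta_i\ge0$ is the waiting time. It returns to this value in the slot after each delivery, and otherwise grows by one per slot. At age $h$ the agent pays $J_i(\tau,h)>0$, a function defined for real $h>0$.

**Assumption 1** (Delay-Accuracy Trade-off [1]). $J_i(\tau,h)$ is nondecreasing in $h$ and nonincreasing in $\tau$.

**Assumption 2** (Bounded Growth). For a fixed $d>0$, we have $J_i(\tau,ah)\le a^dJ_i(\tau,h)$ for all $a\ge1$.

*Remark 1.* Assumption 2 is not made in [1]. It holds with $d=1$ for concave costs, and with $d$ equal to the degree for polynomials with nonnegative coefficients. It excludes exponential costs.

Both assumptions are in force throughout. A *design* is a vector $\boldsymbol\tau$ of processing times. Its cost, and the optimal cost, are
$$F(\boldsymbol\tau)=\inf_\pi\sum_i\limsup_{n\to\infty}\mathbb E_\pi\Big[\frac1n\sum_{t=1}^nJ_i(\tau_i,A_i(t))\Big],\qquad V=\min_{\boldsymbol\tau}F(\boldsymbol\tau).$$
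Here $A_i(t)$ is the age and $\pi$ ranges over causal scheduling policies. Lower bounds on $F$ therefore apply to every scheduler, including the Whittle index policy.

We put $\gamma=d/(d+1)$ and $\theta=d\gamma$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$. Logarithms are to base 2 unless indicated.

Let $g_i(\tau,t)=J_i(\tau,\Delta_i(\tau)+t)$ be the cost $t$ slots after a reset. Any such function $g$, or any sum of them, is nondecreasing and satisfies
$$g(at)\le a^dg(t)\quad(a\ge1),\qquad g(t+1)\le2^dg(t).\tag{1}$$
At least half of the numbers $1,\dots,n$ are at least $n/2$, so (1) gives
$$\sum_{h=0}^{n-1}g(h)\asymp n\,g(n).\tag{2}$$

Suppose that an agent is alone and pays $p\ge0$ per update. Its *decoupled value* in mode $\tau$ is
$$D_i(\tau,p)=\inf_{T\in\mathbb N,\ T\ge r_i(\tau)}\ \frac1T\Big(p+\sum_{h=0}^{T-1}g_i(\tau,h)\Big).$$
For $p=Cr_i(\tau)$, this is the quantity that [1, Algorithm 1] minimizes over $\tau$. By (2), and by rounding $T$ up,
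$$D_i(\tau,p)\ \le\inf_{T\in\mathbb R,\ T\ge r_i(\tau)}\Big\{g_i(\tau,T)+\frac pT\Big\}\ \lesssim\ D_i(\tau,p).\tag{3}$$
We call a period $T$ *near-optimal* if it attains the middle infimum within a factor of two.

> **Problem 1** (Pricing). The base station sees the whole instance and posts a tariff $p:\{1,\dots,R\}\to[0,\infty)$, common to all agents. A *response* is a design in which each $\tau_i$ minimizes $D_i(\tau,p(r_i(\tau)))$. Find
> $$\alpha_{\rm tar}(R)=\sup_{\text{instances}}\ \inf_p\ \max_{\text{responses }\boldsymbol\tau}F(\boldsymbol\tau)/V,$$
> and the corresponding ratio $\alpha_{\rm lin}(R)$ for single prices $p(r)=Cr$.

> **Problem 2** (Broadcast). The base station sees the whole instance and broadcasts $b\ge0$ bits. Each agent selects its mode by an arbitrary function of the message, its index, its own data, $N$ and $V$. Shared randomness is allowed. Find $\alpha_b(R)$, the infimum over protocols of the worst-case value of $\mathbb E[F(\boldsymbol\tau)]/V$.

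In Problem 2, the number $V$ tells the agents the scale of the costs, as the multiplier does in [1].

## III. A Relaxation with Blocking

We first express the cost of a design without reference to schedules. For a fixed design, we omit $\tau_i$ from the notation and define the *delay profile*
$$G(t)=\sum_ig_i(t).$$
An agent that is served with period $T_i$ takes a share $f_i=r_i/T_i$ of the channel.

**Lemma 1.** *For every design,*
$$F\asymp\inf\Big\{\sum_ig_i(T_i)+\sum_if_i\,G(r_i)\ :\ T_i>0,\ \sum_if_i\le1\Big\}.\tag{4}$$

*Proof:* See Appendix A.

Up to constants, the first sum is the objective of the relaxation in [1]. We call the second sum the *blocking term*. It multiplies one agent's share by the costs of the others, so it does not separate across agents.

Blocking can be reduced by slowing everyone down.

**Lemma 2.** *Let $c>0$ and $\Lambda\ge1$. If a design admits periods with*
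$$\sum_if_i\lesssim1,\qquad\sum_ig_i(T_i)\lesssim c,\qquad\sum_if_iG(r_i)\lesssim\Lambda c,$$
*then $F\lesssim\Lambda^\gamma c$.*

*Proof:* Multiply all periods by a large enough constant times $\Lambda^{1/(d+1)}$. They become feasible in (4), and by (1) both sums are $\lesssim\Lambda^\gamma c$. ∎

Stars will denote the quantities of a fixed optimal design $\boldsymbol\tau^*$. Ages never fall below their reset values, so $G^*(0)\le V$. Lemma 1 provides periods $T_i^*$ with
$$\sum_if_i^*\le1,\qquad\sum_ig_i^*(T_i^*)+\sum_if_i^*G^*(r_i^*)\lesssim V.\tag{5}$$

## IV. Pricing the Channel

### A. A Single Price

**Theorem 1.** *We have $\alpha_{\rm lin}(R)\asymp R^\theta$. The upper bound is attained by $C=V$. It also holds at any price $C\ge0$ at which the agents' optimal decoupled policies have total share exactly one. The lower bound holds on one instance with two agents, for every price and every response.*

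*Proof:* See Appendix B.

A total share of one is the fixed-point condition of the dual ascent in [1, Algorithm 1]. Theorem 1 thus gives a guarantee for the processing times at such a fixed point. It also shows that no other rule for choosing the multiplier has a better exponent.

### B. Arbitrary Tariffs

The natural repair is to charge long updates more per slot. The next theorem determines how much any repair of this kind can achieve.

**Theorem 2.** *Let $\eta=\min\{\theta,d/2\}$. Then*
$$\frac{R^\eta}{(\log R)^{d+1}}\ \lesssim\ \alpha_{\rm tar}(R)\ \lesssim\ R^\eta.$$
*The lower bound holds for every response. It uses only the lengths $1$ and $R$, at most two modes per agent, and costs of the form $w_i(\tau)h^d$.*

*Proof:* See Appendix C.

In the lower-bound instance, some agents must send long updates, because their short mode is very sensitive to delay. Others must send short updates, so that they do not block the channel. We arrange their preferences so that every tariff either overloads the channel or puts a heavy blocker together with a sensitive agent.

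The exponent $d/2$ is obtained by adding a flat fee per update. The fee discourages modes that need frequent refreshing, and so it limits sensitivity indirectly. This improves on $\theta$ only when $d>1$.

## V. Coordination by Broadcast

We now let the agents use any decision rule.

**Theorem 3.** *For every $b\ge0$, with $K=b+1$,*
$$K^{-(d+1)}R^{\theta/K}\ \lesssim\ \alpha_b(R)\ \lesssim\ K^\gamma R^{\theta/K}.$$
*The upper bound is attained by the deterministic Protocol 1. The lower bound holds for randomized protocols, on instances with $2b+3$ agents and at most two modes per agent. For $d\le1$, these instances have concave costs.*

*Proof:* See Appendices D and E.

On logarithmic axes, a delay profile is a monotone Lipschitz curve, so it can be approximated by a lattice path. For $x\in\{0,1\}^K$, let $\ell_x$ be the continuous function on $[0,K]$ with $\ell_x(0)=0$ and slope $x_j$ on $[j-1,j]$. The protocol sends one such path. The lower bound builds instances from paths, in such a way that distinct paths require distinct messages.

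> **Protocol 1** (Two-Sided Pricing). Let $\rho=R^{1/K}$ and $\lambda=\rho^d$.
>
> 1. The base station sets $S(t)=\max\{V,2^{-d}G^*(t)\}$ and $\sigma(u)=\log_\lambda\big(S(\rho^u)/V\big)$.
> 2. For $j=1,\dots,K$, it sets $x_j=1$ if $\sigma(j)>x_1+\dots+x_{j-1}+1$, and $x_j=0$ otherwise. It broadcasts $x_2,\dots,x_K$. The bit $x_1$ is always zero.
> 3. Each agent forms the price curve $P(t)=V\lambda^{\ell_x(\log_\rho t)}$ on $[1,R]$.
> 4. Agent $i$ selects a mode that minimizes
> $$D_i\big(\tau,\ r_i(\tau)P(r_i(\tau))\big)+\frac V{K\lambda}\sum_{j=0}^K\frac{g_i(\tau,\rho^j)}{P(\rho^j)}.\tag{6}$$

The first term of (6) is the single-agent problem of [1] with a price that depends on length. The second is a surcharge for sensitivity. At time scales where blocking is cheap, it makes sensitivity expensive. The proof is unchanged if $V$ is replaced by any common estimate in $[V,2V]$.

For $b=0$, Theorem 3 shows that a single price is optimal, up to a constant, among all rules whose only shared information is $N$ and $V$. For $b=1$, the exponent $\theta/2$ is smaller than $\eta$ for every $d$.

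**Corollary 1.** *For fixed $d$ and $R\to\infty$, the least $b$ with $\alpha_b(R)\le\log R$ is $\Theta(\log R/\log\log R)$.*

*Proof:* If $K\le\log R$ and $\alpha_b(R)\le\log R$, the lower bound gives $R^{\theta/K}\lesssim(\log R)^{d+2}$. Hence $K\gtrsim\log R/\log\log R$. Conversely, take the least $K$ with $R^{\theta/K}\le(\log R)^{(1-\gamma)/2}$. Then $K\asymp\log R/\log\log R$, and the upper bound is $o(\log R)$. ∎

## VI. Applications

### A. Entropy Costs in Grid Mapping

In the mapping model of [1], a cell flips with probability $\varepsilon$ in each slot. Take $0<\varepsilon<1/2$. If the last reported occupancy probability is $q$, the entropy of the cell at age $h$ is
$$1-\frac1{\ln2}\sum_{n\ge1}\frac{(2q-1)^{2n}(1-2\varepsilon)^{2nh}}{2n(2n-1)}.$$
This is concave in $h$, so our upper bounds apply with $d=1$. A single price gives a ratio $O(\sqrt R)$. Protocol 1 gives $O(R^{1/4})$ with one bit, and $O(\sqrt{\log R})$ with $\lceil\log R\rceil$ bits. Our lower bounds use other costs, and we do not claim them for entropy costs.

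### B. Affine Costs in Ride Sharing

With the queue estimate held fixed, the ride-sharing cost of [1] is affine in the age. More generally, suppose that
$$J_i(\tau,h)=a_i(\tau)+w_i(\tau)h^d,\qquad a_i\ge0,\quad w_i>0.$$
This class contains the hard instances of Theorem 2. Nevertheless, two numbers coordinate it once sensitivity is charged.

**Proposition 1.** *For costs of this form, let $W=\sum_iw_i(\tau_i^*)$ and $p(r)=Vr+Wr^{d+1}$. If each agent minimizes $D_i(\tau,p(r_i(\tau)))+Vw_i(\tau)/W$, then $F\lesssim V$.*

*Proof:* Since $G^*(t)\ge Wt^d$, (3) and (5) show that the agents' objectives sum to $\lesssim V$ at $\boldsymbol\tau^*$. The same then holds at the selected design. Thus $\sum_iw_i\lesssim W$, and near-optimal periods satisfy
$$\sum_ig_i(T_i)+\sum_if_i(V+Wr_i^d)\lesssim V.$$
Also $g_i(t)\le2^d(g_i(0)+w_it^d)$, so $G(t)\lesssim V+Wt^d$. Apply Lemma 2 with $c=V$ and $\Lambda=1$. ∎

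## VII. Conclusion

For age costs of bounded growth, we found the worst-case exponents of decoupled co-design under single prices, common tariffs and short broadcasts. A common tariff on update length leaves a polynomial loss in the worst case. Adding a charge for sensitivity divides the single-price exponent by $b+1$, and no $b$-bit protocol has a smaller exponent, even when the optimal cost is known.

These are bounds on information. We make no claim about the time needed to compute the tariff or the message. The logarithmic gap in Theorem 2 remains open, as does the number of bits needed for a constant ratio.

## References

[1] V. Tripathi, L. Ballotta, L. Carlone, and E. Modiano, "Computation and communication co-design for real-time monitoring and control in multi-agent systems," arXiv:2108.03122, 2021.

[2] V. Tripathi and E. Modiano, "A Whittle index approach to minimizing functions of age of information," in *Proc. Allerton*, 2019.

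[3] M. K. C. Shisher, B. Ji, I-H. Hou, and Y. Sun, "Learning and communications co-design for remote inference systems: Feature length selection and transmission scheduling," arXiv:2308.10094, 2023.

[4] Z. Zhao, V. Tripathi, and I. Kadota, "Scheduling policies for age minimization in wireless networks with mixed update sizes," arXiv:2503.23658, 2025.

[5] A. Mukherjee, J. Kuri, and C. Singh, "Lagrange index based scheduling for minimizing age of updates from heterogeneous sources," arXiv:2604.18077, 2026.

[6] C. Kenyon and N. Schabanel, "The data broadcast problem with non-uniform transmission times," *Algorithmica*, vol. 35, 2003.

[7] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, "Coordination complexity: Small information coordinating large populations," arXiv:1508.03735, 2015.

[8] R. H. Coase, "The problem of social cost," *J. Law Econ.*, vol. 3, 1960.

[9] M. Babaioff, R. Mundel, and N. Nisan, "Beyond Pigouvian taxes: A worst case analysis," arXiv:2107.12023, 2021.

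[10] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[11] H. P. Rosenthal, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel J. Math.*, vol. 8, 1970.

## Appendix

### A. Proof of Lemma 1

**Part 1: from a schedule to periods.** Take a policy of cost less than $2F$. For every large $n$, some sample path has average cost at most $2F$ over the first $n$ slots. Suppose that agent $i$ completes $m_i$ updates in these slots, and put $T_i=2n/(m_i+1)$. Since $\sum_im_ir_i\le n$, we have $\sum_if_i\le1$ once $n\ge\sum_ir_i$.

The resets of agent $i$ divide the horizon into at most $m_i+1$ runs. The slot in position $k\ge1$ of a run costs $g_i(k-1)$. At most $(m_i+1)T_i/4=n/2$ slots have position at most $T_i/4$. By (1), every other slot costs at least $8^{-d}g_i(T_i)$. Hence $\sum_ig_i(T_i)\lesssim F$.

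In the $k$-th slot of any transmission, every age exceeds its reset value by at least $k-1$. The total cost of that slot is therefore at least $G(k-1)$. By (2), the slots of one update of agent $i$ cost $\gtrsim r_iG(r_i)$ together. Transmissions are disjoint, so
$$\sum_i\frac{m_ir_i}{n}G(r_i)\lesssim F.$$
For large $n$ we also have $\sum_ir_iG(r_i)/n\le F$. Adding the two bounds gives $\sum_if_iG(r_i)\lesssim F$.

**Part 2: from periods to a schedule.** Take feasible periods and run independent rounds. A round serves agent $j$ with probability $1/T_j$, and idles for one slot with the remaining probability. This is possible because $\sum_j1/T_j\le\sum_jf_j\le1$. The length $L$ of a round satisfies $L\ge1$ and $\mathbb EL\le2$.

Fix $i$, and write $g=g_i$ and $T=T_i$. Let $\nu$ be the first round that serves $i$, so that $\mathbb E\nu=T$. Let $X=L_1+\dots+L_\nu$ and $\mu=\mathbb E[Xg(X)]$. This moment is finite because $X\le R\nu$ and $\nu$ is geometric. By the renewal reward theorem, the average cost of agent $i$ is at most $\mu/\mathbb EX\le\mu/T$. We bound $\mu$ by a direct estimate of Rosenthal type [11].

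Let $X_k^-=L_1+\dots+L_{k-1}$. Let $X_k^+$ be the time from the end of round $k$ to the end of the next round that serves $i$. On the event $\{\nu\ge k\}$ we have $X\le X_k^-+L_k+X_k^+$, so
$$g(X)\le3^d\big(g(X_k^-)+g(L_k)+g(X_k^+)\big).$$
The pair $(\mathbf 1_{\nu\ge k},X_k^-)$, the variable $L_k$ and the variable $X_k^+$ are independent, and $X_k^+$ is distributed as $X$. Moreover,
$$\sum_k\mathbb E[\mathbf 1_{\nu\ge k}\,g(X_k^-)]=T\sum_k\mathbb E[\mathbf 1_{\nu=k}\,g(X_k^-)]\le T\,\mathbb Eg(X).$$
Substituting into $\mu=\sum_k\mathbb E[\mathbf 1_{\nu\ge k}L_k\,g(X)]$ gives
$$\mu\le3^dT\big(4\,\mathbb Eg(X)+\mathbb E[Lg(L)]\big).$$
For any $a>0$, monotonicity gives $\mathbb Eg(X)\le g(a)+\mu/a$. Take $a=8\cdot3^dT$ and move the resulting term $\mu/2$ to the left. We obtain
$$\frac\mu T\lesssim g(T)+\mathbb E[Lg(L)]\le g(T)+g(1)+\sum_jf_j\,g(r_j).$$
Since $T\ge1$, summing over $i$ proves the upper bound in (4). ∎

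### B. Proof of Theorem 1

**Upper bound.** Let $C=V$. By (3) and (5), the decoupled values sum to $\lesssim V$ at $\boldsymbol\tau^*$, and hence at any response. Near-optimal periods for the response satisfy
$$\sum_ig_i(T_i)\lesssim V,\qquad\sum_if_i\lesssim1.\tag{7}$$
Since $T_i\ge1$, (1) gives $G(R)\le R^d\sum_ig_i(T_i)$. Lemma 2 with $\Lambda=R^d$ yields $F\lesssim R^\theta V$.

Now suppose that the optimal decoupled policies at a price $C$ have total share one. Let $c$ be their total age cost. By (3) and (5),
$$c+C\le\sum_ig_i^*(T_i^*)+C,$$
so $c\lesssim V$. Then (2) gives (7), and the same argument applies. An agent that never transmits pays $\lim_{t\to\infty}g_i(t)$, and can be assigned an arbitrarily large period in (7).

**Lower bound.** For $r\in\{1,R\}$ and $\omega>0$, let $[r,\omega]$ denote a mode with length $r$ and cost $\omega^{d+1}(h/r)^d$. Give it processing time 1 if $r=1$ and 2 if $r=R$, and zero waiting time. Its reset age is at most $3r$, so $g(T)\asymp\omega^{d+1}f^{-d}$ for $f=r/T\le1$.

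For positive $A$, $B$ and $f$, comparison with a weighted geometric mean gives
$$Af^{-d}+Bf\ge A^{1-\gamma}B^\gamma.\tag{8}$$
The decoupled value of $[r,\omega]$ is therefore
$$D\asymp\omega\big(\omega^d+(p/r)^\gamma\big).\tag{9}$$
The lower estimate follows from (3), (8) and $f\le1$. For the upper estimate, take $T/r=\max\{1,(p/r)^{1-\gamma}/\omega\}$.

Let agent 1 have only the mode $[1,1]$. Let agent 2 have the modes $[1,1]$ and $[R,\epsilon]$, where $\epsilon\le1$. Both assumptions hold, and alternating between two short updates shows that $V\lesssim1$.

At price $C$, the two decoupled values of agent 2 are $\asymp1+C^\gamma$ and $\lesssim\epsilon(1+C^\gamma)$. For a small $\epsilon$ depending only on $d$, it strictly prefers the long mode at every price. Agent 1 makes $G(R)\ge R^d$. By Lemma 1 and (8),
$$F\gtrsim\inf_{f>0}\{\epsilon^{d+1}f^{-d}+fR^d\}\ge\epsilon R^\theta.\qquad∎$$

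### C. Proof of Theorem 2

**Part 1: lower bound.** Let $m\ge0$ be the largest integer with $2^m\le R^{\gamma/2}$. In the notation of Appendix B, the instance contains:

- an anchor agent with the single mode $[R,1]$;
- for each $0\le j\le m$, an agent $Y_j$ with modes $[1,2^{-j}]$ and $[R,1]$;
- for each $0\le j\le m$, a group $Z_j$ of $R$ agents, each with modes $[1,1/R]$ and $[R,2^j/R]$.

Assumption 1 holds because $2^{j(d+1)}\le R^d$.

To bound $V$, make every $Y_j$ long and every $Z_j$ short. Put $M=2m+3$ and give every agent the period $MR$. The total share is $(m+2)/M+(m+1)/M=1$. Each long agent and each group contributes $\lesssim M^d$ to the first sum in (4). The blocking term is at most $G(R)\le G(MR)$, which equals that first sum. Hence
$$V\lesssim M^{d+1}\lesssim(\log R)^{d+1}.$$

Now fix any tariff and any response. Put
$$u_1=p(1)^\gamma,\qquad u_R=(p(R)/R)^\gamma,\qquad z=\frac{1+u_1}{1+u_R}.$$
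By (9), there is a constant $Q\ge2$, depending only on $d$, with the following two properties.

1. If $2^j\ge Qz$, then $Y_j$ chooses its short mode. Indeed, its short value is $\lesssim2^{-j}(1+u_1)$ and its long value is $\gtrsim1+u_R$.
2. If $2^j\le z/Q$, then all of $Z_j$ choose their long mode. Here $z\ge2$, so $u_1\ge1$. The short value is then $\gtrsim(1+u_1)/R$, while the long value is $\lesssim2^j(1+u_R)/R$.

Let $y$ be the largest $2^j\le z/Q$ with $0\le j\le m$, and let $y=1$ if there is none. Then
$$\max\big\{1,\ \min\{2^m,z/(2Q)\}\big\}\le y\le R^{\gamma/2}.$$
Either the anchor or a group $Z_j$ is a set of $n$ agents in mode $[R,y/n]$, where $n\in\{1,R\}$. Suppose that this set has total share $f$. By convexity, it contributes at least
$$\sum_i(y/n)^{d+1}f_i^{-d}\ge y^{d+1}f^{-d}$$
to the first sum in (4). Therefore
$$F\gtrsim\inf_{0<f\le1}\{y^{d+1}f^{-d}+fG(R)\}.\tag{10}$$

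If $Qz>2^m$, then $y\ge2^m/(2Q^2)$, and (10) gives $F\gtrsim2^{m(d+1)}\gtrsim R^{d/2}\ge R^\eta$.

Otherwise, let $j\ge0$ be the least integer with $2^j\ge Qz$. Then $j\le m$ and $2^j\le\max\{1,2Qz\}\le4Q^2y$. Agent $Y_j$ is short, so $G(R)\gtrsim y^{-(d+1)}R^d$. By (8) and (10),
$$F\gtrsim y^{1-d}R^\theta.$$
For $d\le1$, the right side is at least $R^\theta$. For $d>1$, it is at least $R^{\theta-(d-1)\gamma/2}=R^{d/2}$. Thus $F\gtrsim R^\eta$ in all cases.

**Part 2: upper bound.** By Theorem 1, it suffices to find a tariff with ratio $\lesssim R^{d/2}$. Scale the costs so that $V=1$. Put
$$c=R^{d/2},\qquad p_0=c\sqrt R,\qquad s=G^*(R),$$
and note that $p_0^d=c^{d+1}$. Post the tariff
$$p(r)=\begin{cases}p_0+cr,&\text{if }s\le c^\gamma,\\ p_0+cr+r^{d+1},&\text{if }s>c^\gamma.\end{cases}$$

Let $v_i$ be the least decoupled value of agent $i$. We bound it by using the mode $\tau_i^*$ and the period $\sqrt R\,T_i^*$ in (3). By (1) and (5), the age costs sum to $\lesssim c$, and the charges from $p_0+cr$ sum to at most $2c$.

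If the term $r^{d+1}$ is present, we use $r^d\le R^dG^*(r)/s$, which follows from (1). The charges from this term then sum to
$$\sum_i\frac{f_i^*(r_i^*)^d}{\sqrt R}\lesssim\frac{R^d}{s\sqrt R}\le\frac{c^{2-\gamma}}{\sqrt R}\le c,$$
because $c^{1-\gamma}=R^{\gamma/2}\le\sqrt R$. Hence $\sum_iv_i\lesssim c$ for either tariff.

Take any response, with near-optimal periods. Then $g_i(T_i)+p(r_i)/T_i\lesssim v_i$. This implies
$$\sum_ig_i(T_i)\lesssim c,\qquad\sum_if_i\lesssim1,\qquad\frac1{T_i}\lesssim\frac{v_i}{p_0}.$$
Since $g_i(t)\le(1+(t/T_i)^d)\,g_i(T_i)$, it also implies
$$g_i(t)\lesssim v_i+v_i^{d+1}(t/p_0)^d.\tag{11}$$
By Lemma 2, it remains to show that the blocking term is $\lesssim c$.

*Case $s>c^\gamma$.* We have $\sum_iv_i^{d+1}\lesssim c^{d+1}=p_0^d$, so (11) gives $G(t)\lesssim c+t^d$. Thus
$$\sum_if_iG(r_i)\lesssim\sum_i\frac{p(r_i)}{T_i}\lesssim c.$$

*Case $s\le c^\gamma$.* Use the mode $\tau_i^*$ and the period $\max\{c^{1-\gamma}T_i^*,R\}$ in (3). This gives $v_i\le e_i+p_0/R$, where
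$$e_i=c^\gamma g_i^*(T_i^*)+g_i^*(R)+c^\gamma f_i^*,\qquad\sum_ie_i\lesssim c^\gamma.$$
Each agent satisfies $v_i\le2p_0/R$ or $v_i\le2e_i$. In either case, (11) gives $g_i(R)\lesssim v_i+e_i^{d+1}(R/p_0)^d$. Summing over $i$,
$$G(R)\lesssim c+\frac{c^dR^d}{c^{d+1}}=2c.$$
The blocking term is at most $G(R)\sum_if_i\lesssim c$. ∎

### D. Proof of the Upper Bound in Theorem 3

Since $G^*(1)\le2^dG^*(0)\le2^dV$, we have $\sigma(0)=0$. By (1), $\sigma$ is nondecreasing and 1-Lipschitz on $[0,K]$. In particular $\sigma(1)\le1$, so $x_1=0$ and the message has $b$ bits.

Write $\ell=\ell_x$. We claim that $\ell\le\sigma\le\ell+1$ on $[0,K]$. Suppose that this holds at $j-1$, and let $u\in[j-1,j]$. If $x_j=0$, then
$$\ell(u)=\ell(j-1)\le\sigma(j-1)\le\sigma(u)\le\sigma(j)\le\ell(u)+1.$$
If $x_j=1$, then
$$\sigma(u)\ge\sigma(j)-(j-u)>\ell(u),\qquad\sigma(u)\le\sigma(j-1)+(u-j+1)\le\ell(u)+1.$$
The claim follows by induction. Consequently,
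$$V\le P(t)\le S(t)\le\lambda P(t)\qquad(1\le t\le R).$$

Now sum (6) over the agents at $\boldsymbol\tau^*$. Since $P\le V+G^*$, the decoupled values sum to $\lesssim V$ by (3) and (5). Since $G^*\le2^d\lambda P$, the surcharges sum to at most $2^{d+1}V$.

The sum of (6) is no larger at the selected design. With near-optimal periods, we obtain
$$\sum_ig_i(T_i)+\sum_if_iP(r_i)\lesssim V,\qquad G(\rho^j)\lesssim K\lambda P(\rho^j)\quad(0\le j\le K).$$
On each interval $[\rho^{j-1},\rho^j]$, the function $P$ is either constant or proportional to $t^d$. The ratio $G/P$ is nondecreasing in the first case and, by (1), nonincreasing in the second. Its maximum is therefore at an endpoint, and $G\lesssim K\lambda P$ on all of $[1,R]$.

It follows that the blocking term is $\lesssim K\lambda V$. Also $\sum_if_i\lesssim1$, because $P\ge V$. Lemma 2 gives
$$F\lesssim(K\lambda)^\gamma V=K^\gamma R^{\theta/K}V.\qquad∎$$

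### E. Proof of the Lower Bound in Theorem 3

Here we put $\rho=\lfloor R^{1/K}\rfloor\ge R^{1/K}/2$ and $\lambda=\rho^d$. All waiting times are zero.

**Step 1: two conflicting modes.** For $1\le j\le K$ and $0\le k\le j-1$, define an urgent mode and a bulk mode as follows.

| Mode | Processing time | Length | Cost at age $h$ |
|---|---|---|---|
| $\mathsf U(j,k)$ | $1$ | $1$ | $\min\{(h/\rho^{j-k-1})^d,\ \lambda^{k+1}\}$ |
| $\mathsf B(j,k)$ | $2$ | $\rho^j$ | $\min\{(h/(\rho^j\lambda^k))^d,\ \lambda\}$ |

The second cost is pointwise at most the first, so an agent with both modes satisfies Assumption 1. Both costs satisfy Assumption 2, and they are concave when $d\le1$.

Any design that contains both $\mathsf U(j,k)$ and $\mathsf B(j,k)$ has
$$F\gtrsim\lambda^\gamma.\tag{12}$$
Indeed, the urgent agent makes $G(\rho^j)\ge\lambda^{k+1}$. If the bulk agent has period $y\rho^j\lambda^k$, its two terms in (4) sum to at least $\min\{y^d,\lambda\}+\lambda/y$. The first summand is at least $\lambda^\gamma$ when $y\ge\lambda^{1-\gamma}$, and the second is at least $\lambda^\gamma$ otherwise.

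**Step 2: one instance per path.** Let $\mathcal X$ be the set of strings in $\{0,1\}^K$ that do not begin with $00$. Then $|\mathcal X|\ge\frac34\,2^K$.

For $x\in\mathcal X$, the instance $I_x$ has one pair of agents for each $1\le j\le K$. Put $k=\ell_x(j-1)$.

- Agent $2j-1$ is *flexible*. It has both modes $\mathsf U(j,k)$ and $\mathsf B(j,k)$.
- Agent $2j$ is *pinned*. It has only $\mathsf U(j,k)$ if $x_j=1$, and only $\mathsf B(j,k)$ if $x_j=0$.

**Step 3: each instance has a cheap design.** Let every flexible agent copy its partner. Denote by $n_i$ the number that divides $h$ in the cost of agent $i$. Then $r_i\le n_i$ and $\Delta_i\le3n_i$, so
$$g_i(t)\le(3+t/n_i)^d.$$
Take $T_i=2Kn_i$. Each of the $2K$ shares is at most $1/(2K)$, and $\sum_ig_i(T_i)\lesssim K^{d+1}$. The urgent agents together contribute at most $G(1)\le\sum_ig_i(T_i)$ to the blocking term.

Now consider a bulk agent in pair $j$, and put $k=\ell_x(j-1)=\ell_x(j)$. Its share is $1/(2K\lambda^k)$. We claim that every agent $i$ has $g_i(\rho^j)\le4^d\lambda^k$. Let $j'$ be the pair that contains $i$.

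- If $j'\ge j$, then in either mode $n_i\ge\rho^{j'-\ell_x(j')}\ge\rho^{j-k}$. Hence $g_i(\rho^j)\le(3+\rho^k)^d\le4^d\lambda^k$.
- If $j'<j$ and $i$ is urgent, its cost never exceeds $\lambda^{\ell_x(j')}\le\lambda^k$.
- If $j'<j$ and $i$ is bulk, its cost never exceeds $\lambda$. Here $j\ge2$ and $x$ does not begin with $00$, so $k\ge1$.

Thus $G(\rho^j)\le2K\cdot4^d\lambda^k$, and each bulk agent contributes at most $4^d$ to the blocking term. By Lemma 1, the optimal cost $V_x$ of $I_x$ is $\lesssim K^{d+1}$.

**Step 4: equalizing the optimal costs.** Put $V=1+\max_xV_x\lesssim K^{d+1}$. Add to $I_x$ one agent with a single mode and constant cost $V-V_x>0$. Serving this agent is equivalent to idling, so it adds exactly $V-V_x$ to the cost of every design. All the instances now have optimal cost $V$ and $N=2K+1=2b+3$ agents.

**Step 5: counting messages.** Fix a protocol and fix all of its randomness. Call $x$ *good* if every flexible agent copies its partner on $I_x$.

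Suppose that distinct strings $x$ and $x'$ receive the same message, and let $j$ be the first position at which they differ. Since $\ell_x(j-1)=\ell_{x'}(j-1)$, agent $2j-1$ has the same data in both instances. It also sees the same index, message, $N$ and $V$, so it selects the same mode. Its partner has different modes in the two instances. Therefore $x$ and $x'$ cannot both be good.

It follows that at most $2^b=2^{K-1}$ strings are good, so at least a third of $\mathcal X$ is not. Averaging over the randomness, some $x$ fails to be good with probability at least $1/3$. On that instance, (12) gives
$$\frac{\mathbb E[F]}V\gtrsim\frac{\lambda^\gamma}{K^{d+1}}\gtrsim\frac{R^{\theta/K}}{K^{d+1}}.\qquad∎$$
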